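# What is a target label worth? Minimax limits of fine-grained robust conformal inference under small shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much $m$ labeled target observations can shorten prediction sets in the model of Ai and Ren (2024), where the covariate shift is corrected by weighting and the $Y\mid X$ shift lies in an $f$-divergence ball at every covariate value. Marginal coverage is required at radius $\bar\rho$, and expected excess length is measured at a radius $\rho\le\bar\rho$. We treat the source distribution and the covariate shift as known, and assume bounded noise, atomless covariates and a margin condition. For the KL, $\chi^2$ and other smooth divergences, the minimax excess length is of order $\min\{\sqrt{\bar\rho},1/m\}+\rho^{2/3}$ as this quantity tends to zero. We find its exact constant outside the window $m\asymp\rho^{-2/3}$. When $\bar\rho=\rho$, labels thus start to help at $m\asymp\rho^{-1/2}$ and stop helping at $m\asymp\rho^{-2/3}$, before any test can detect the shift. The constants are attained by a finite-sample valid method that interpolates between robust conformal prediction and conformal prediction on the target labels. For total variation with a known small radius, no number of labels improves even the leading constant of Ai and Ren's method.

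## 1 Introduction

A prediction set calibrated on one population may undercover on another. One remedy is to enlarge the set until it is safe against every plausible shift. Another is to collect labels from the new population. Labels are often expensive, so it matters how many are needed before they improve on the first remedy.

Ai and Ren (2024) give a fine-grained version of the first remedy. Let $P$ and $Q$ be the source and target distributions of $(X,Y)$. Their weighted robust conformal prediction (WRCP) reweights the source data by $dQ_X/dP_X$. It then raises the quantile level so as to cover every $Q$ with $D_f(Q_{Y\mid X=x}\|P_{Y\mid X=x})\le\rho$ for almost all $x$. For smooth divergences, this adds length of order $\sqrt\rho$.

When a few target labels are available, Ai and Ren propose to estimate an upper bound on $\rho$ and plug it in. Their Theorem 4 analyzes this proposal, and their discussion asks how the bound should be obtained. We study the underlying question: how much can any procedure gain from these labels while keeping the coverage guarantee?

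### 1.1 Separating two roles of the radius

We distinguish two radii.

1. *The guarded radius $\bar\rho$* is the bound that the user is prepared to assume. Coverage must hold throughout this ball. We allow $\bar\rho=\infty$.
2. *The actual radius $\rho\le\bar\rho$* describes the shifts on which length is judged. For each such $Q$, we compare the expected length with that of the shortest set having coverage $1-\alpha$ under $Q$.

The case $\rho=\bar\rho$ asks whether labels help when the radius is right. The case $\rho\ll\bar\rho$ asks whether they can compensate for a loose radius.

### 1.2 Our contributions

The results on length below treat $P_{Y\mid X}$ and $Q_X$ as known, use Assumption 1, and concern the limit in which the excess length tends to zero. The lower bounds therefore also apply to procedures that see only a sample from $P$ and unlabeled data from $Q_X$.

1. For smooth $f$, the minimax excess length is of order $\min\{\sqrt{\bar\rho},1/m\}+\rho^{2/3}$. We obtain its exact constant whenever $m\rho^{2/3}$ tends to $0$ or $\infty$. This includes the whole transition $m\asymp\bar\rho^{-1/2}$.
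2. We introduce *quota conformal prediction* (QCP), which satisfies an exact finite-sample coverage identity and attains these constants.
3. For total variation (TV) with $\bar\rho=\rho$, and with the margin condition holding at almost every $x$, WRCP with the inverse-density score is asymptotically minimax, constant included, for every $m$.
4. No upper confidence bound on the radius can improve on a small guarded radius, even when there is no shift. For smooth $f$, plugging such a bound into WRCP leaves an excess length of order at least $\sqrt{\bar\rho}$ for every $m$.

### 1.3 Related literature

**Robust conformal prediction.** WRCP combines the methods of Tibshirani et al. (2019) and Cauchois et al. (2024). The pointwise ball also appears in Jin et al. (2022). None of these works gives lower bounds for procedures that use target labels. The expansion of a worst-case mean as $\sqrt\rho$ times a standard deviation is classical (Lam, 2016).

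**Optimal prediction sets.** Excess length over a density level set was studied by Lei et al. (2013). Hoff (2023) and Tibshirani et al. (2026) show that conformal prediction is optimal for a given prior or distribution when validity is required without restriction. Li (2026) extends this to covariate shift. These results correspond to our corner $(\rho,\bar\rho)=(0,\infty)$, apart from our knowledge of $Q_X$. We allow validity on a ball only, and we take the worst-case length over a second ball. Isaev et al. (2026) prove minimax bounds for calibration error under pure covariate shift.

**Few target labels.** Liu et al. (2024) combine several sources with target data. Bashari et al. (2025) combine a small real sample with a large synthetic one, with coverage bounds that depend on how well the two agree. Han et al. (2026) study the label complexity of class-conditional sets. Our criterion holds marginal coverage at $1-\alpha$ and optimizes length over all procedures.

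**Techniques.** Our first lower bound uses a change of measure in the spirit of Chapman and Robbins (1951). Its trade-off between bias and variance resembles that of Donoho (1994). The second hides a shift by rapid oscillation in $x$, a familiar device in impossibility results (Donoho, 1988; Barber, 2020; Shah and Peters, 2020). The exponent $2/3$ agrees with the $L_2$ comparison inequality of Audibert and Tsybakov (2007). Our use of $Q_X$ is a control variate, as in Angelopoulos et al. (2023).

## 2 Problem setup

Let $X$ take values in a standard Borel space, let $Y\in\mathbb R$, and let $P_{Y\mid X}$ have density $p(y\mid x)$. Put $P_0=Q_X\times P_{Y\mid X}$, the reweighted source distribution, with expectation $\mathbb E_0$. Functions of $X$ alone are always averaged under $Q_X$. The identification set is
$$\mathcal P(\rho)=\big\{Q=Q_X\times Q_{Y\mid X}\ll P_0:\ D_f(Q_{Y\mid X=x}\|P_{Y\mid X=x})\le\rho\text{ for almost all }x\big\},$$
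where $f$ is convex, finite on $(0,\infty)$, and $f(1)=0$. We write $z=(x,y)$ and $dQ/dP_0=1+h$.

### 2.1 Validity and excess length

A procedure observes $Z_1,\dots,Z_m$ i.i.d. from $Q$ and returns jointly measurable sets $\hat C(x)$. It may be randomized and may depend on $P_0,\rho,\bar\rho$. Without loss of generality, $\hat C(x)\subset\{y:p(y\mid x)>0\}$.

Let $\phi_Q(z)=\mathbb P(y\in\hat C(x))$ and $S=1/p(Y\mid X)$. The coverage and expected length at an independent test unit are
$$\mathrm{Cov}(Q)=\mathbb E_Q[\phi_Q],\qquad \mathrm{Len}(Q)=\mathbb E_0[S\phi_Q].$$
Fix $\alpha\in(0,1)$. The procedure is *$\bar\rho$-valid* if $\mathrm{Cov}(Q)\ge1-\alpha$ for all $Q\in\mathcal P(\bar\rho)$. The oracle length is
$$V(Q)=\inf\{\mathbb E_0[S\phi]:0\le\phi\le1,\ \mathbb E_Q\phi\ge1-\alpha\},$$
and $V_0=V(P_0)$. For $0\le\rho\le\bar\rho$ and $\bar\rho\in(0,\infty]$, the minimax excess length is
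$$\mathcal R_m(\rho,\bar\rho)=\inf_{\hat C\ \bar\rho\text{-valid}}\ \sup_{Q\in\mathcal P(\rho)}\{\mathrm{Len}(Q)-V(Q)\}.$$

### 2.2 Regularity conditions

**Assumption 1.** $Q_X$ has no atoms and $\mathbb E_0S<\infty$. There is $\lambda>0$ with $P_0(S\le\lambda)=1-\alpha$. For some $t_0,\Gamma>0$ and every $x$, the conditional law of $T=S-\lambda$ given $X=x$ has on $[-t_0,t_0]$ a jointly measurable density $\gamma_x(t)\le\Gamma$ that is continuous at $t=0$. Finally, $\bar\gamma=\mathbb E\gamma(X)>0$, where $\gamma(x)=\gamma_x(0)$.

Here $\mathbb E_0S$ is the mean length of $\{y:p(y\mid X)>0\}$, so it is finite for bounded noise. The oracle set under $P_0$ has indicator $I=\mathbf 1\{T\le0\}$. Its conditional coverage and conditional variance are
$$\pi(x)=\mathbb E_0[I\mid X=x],\qquad \sigma^2(x)=\pi(x)(1-\pi(x)).$$
Note that $\sigma(x)>0$ whenever $\gamma(x)>0$.

**Assumption 2 (smooth divergence).** $f$ is twice continuously differentiable near $1$, with $f''(1)>0$.

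This holds for the KL and $\chi^2$ divergences. Under Assumption 2, set
$$\delta=\sqrt{2\rho/f''(1)},\qquad\bar\delta=\sqrt{2\bar\rho/f''(1)},\qquad\Delta=\delta+\bar\delta .$$
Throughout, $P_0,f,\alpha$ are fixed, implicit constants may depend on them, and $1/0=\infty$.

### 2.3 Weighted robust conformal prediction

Following Cauchois et al. (2024), let
$$g_{f,\rho}(\beta)=\inf\{u\in[0,1]:D_f(\mathrm{Bern}(u)\|\mathrm{Bern}(\beta))\le\rho\},\qquad g^{-1}_{f,\rho}(\tau)=\sup\{\beta:g_{f,\rho}(\beta)\le\tau\}.$$
With unlimited source data, WRCP cuts its score at the $g^{-1}_{f,\bar\rho}(1-\alpha)$ quantile under $P_0$. We call this rule, with score $S$, *population WRCP*.

## 3 Methodology and its limits

### 3.1 Quota conformal prediction

Conformal prediction accepts a fixed fraction of $m+1$ ranked units. We let that fraction depend on the units. Each unit contributes a *quota* $\ell(z)\in[0,1]$, and the total is spent on the units with the smallest scores.

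> **Algorithm 1 (QCP).**
>
> *Input:* labeled target units $Z_1,\dots,Z_m$, a score $s$, and a quota function $\ell$.
>
> 1. Draw $U\sim\mathrm{Unif}(0,1)$.
> 2. For a candidate $z=(x,y)$, let $N^<(z)=\#\{i\le m:s(Z_i)<s(z)\}$ and $N^=(z)=\#\{i\le m:s(Z_i)=s(z)\}$.
>
> *Output:* $\hat C(x)=\big\{y:\ N^<(z)+U(1+N^=(z))<\ell(z)+\sum_{i=1}^m\ell(Z_i)\big\}$.

**Theorem 1 (Exact coverage).** *Let $s$ and $\ell$ be fixed, or computed from data independent of $Z_1,\dots,Z_{m+1}$. For every $m\ge0$ and every $Q$,*
$$\mathbb P\big(Y_{m+1}\in\hat C(X_{m+1})\big)=\mathbb E[\ell(Z_{m+1})].$$

The proof is in Appendix B.1.

**Remark 1.** The quota $\ell\equiv1-\alpha$ gives smoothed conformal prediction on the target labels (Vovk et al., 2005). The quota $\ell=\mathbf 1\{s\le t\}$ returns exactly the set $\{s\le t\}$, whatever the labels.

**Remark 2.** Theorem 1 needs no knowledge of $P_0$. Let $\hat C_{f,\bar\rho}$ be the WRCP set built from finite, independent data, and take $\ell(z)=a(1-\alpha)+(1-a)\mathbf 1\{y\in\hat C_{f,\bar\rho}(x)\}$ with $a\in[0,1]$. The coverage error of QCP is then $1-a$ times that of WRCP, including any error from the weights or the radius.

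To attain the optimal constants, we let $a$ depend on $x$. With $I_t=\mathbf 1\{T\le t\}$ and $\pi_t=\mathbb E_0[I_t\mid X]$, use the score $S$ and the quota
$$\ell_t=a(X)\pi_t+(1-a(X))I_t,\qquad t=\min\Big\{t'\ge0:\inf_{Q\in\mathcal P(\bar\rho)}\mathbb E_Q\ell_{t'}\ge1-\alpha\Big\}.\tag{1}$$
The set in (1) is nonempty in the regimes used below. Its minimum is attained because each map $t'\mapsto\mathbb E_Q\ell_{t'}$ is nondecreasing and right-continuous. By Theorem 1, the rule is $\bar\rho$-valid.

### 3.2 Smooth divergences

Define
$$A=\mathbb E\max_{0\le u\le\Delta}\Big\{\lambda\sigma(X)u-\tfrac12m\bar\gamma\lambda^2u^2\Big\},\qquad B=\tfrac14(3\lambda^2\delta^2)^{2/3}\,\mathbb E\big[\gamma(X)^{1/3}\big].$$
The term $A$ is the cost of guaranteeing coverage. The term $B$ is the cost of not knowing the shape of the target's oracle set.

**Theorem 2 (Minimax excess length).** *Suppose Assumptions 1 and 2 hold. Along any sequence $(m,\rho,\bar\rho)$ with $\rho\to0$ and $\min\{\sqrt{\bar\rho},1/m\}\to0$,*
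$$\mathcal R_m(\rho,\bar\rho)\asymp\min\{\sqrt{\bar\rho},1/m\}+\rho^{2/3}.$$
*Moreover,*
$$\mathcal R_m(\rho,\bar\rho)=\begin{cases}(1+o(1))\,A&\text{if }m\rho^{2/3}\to0,\\ (1+o(1))\,B&\text{if }m\rho^{2/3}\to\infty.\end{cases}$$

The proof is in Appendix B.2. It uses the following versions of QCP.

| Regime | Version of QCP | Leading excess length |
|---|---|---|
| $m\Delta\to0$ | (1) with $a\equiv0$ | $\lambda\Delta\,\mathbb E\sigma$ |
| $m\Delta\asymp1$ | (1) with $a(x)=\min\{1,m\bar\gamma\lambda\Delta/\sigma(x)\}$ | $A$ |
| $m\Delta\to\infty$, $m\rho^{2/3}\to0$ | (1) with $a\equiv1$ | $\mathbb E\sigma^2/(2\bar\gamma m)$ |
| $m\rho^{2/3}\to\infty$ | $\ell\equiv1-\alpha$, score $S+\kappa(X)\xi$ | $B$ |

In the last row, each unit has an independent $\xi\sim\mathrm{Unif}[-1,1]$, and $\kappa(x)=\delta^{2/3}\min\{M,(3\lambda^2/(8\gamma(x)))^{1/3}\}$. The constant $B$ is approached as the truncation level $M$ grows.

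**Remark 3.** Take $\bar\rho=\rho$. As $m$ grows from $\rho^{-1/2}$ to $\rho^{-2/3}$, the excess length falls from order $\rho^{1/2}$ to order $\rho^{2/3}$, and then it stops falling. Throughout this range, $\mathrm{TV}(Q^m,P_0^m)=O(\sqrt{m\rho})\to0$ uniformly over the ball (Lemma 2). So the whole gain occurs before any test can detect the shift.

This is possible because marginal coverage averages over the labels. A safety margin costs length at first order, whereas a centered fluctuation of size $m^{-1/2}$ costs only its variance.

### 3.3 Total variation

The TV distance, $f(u)=|u-1|/2$, behaves differently.

**Theorem 3 (Total variation).** *Let $f(u)=|u-1|/2$, and suppose Assumption 1 holds with $\gamma(X)>0$ almost surely. As $\rho\to0$, uniformly over $m\ge0$,*
$$\mathcal R_m(\rho,\rho)=(2\lambda+o(1))\,\rho,$$
*and population WRCP attains this value. For two radii, $\mathcal R_m(\rho,\bar\rho)\asymp\min\{\bar\rho,1/m\}+\rho$ whenever the right-hand side tends to zero.*

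The proof is in Appendix B.3. Under TV, labels can compensate for a loose radius, but to first order they add nothing to a correct one.

### 3.4 Estimating the robust parameter

The nominal-coverage statement in Theorem 4 of Ai and Ren (2024) requires an estimate $\hat\rho\ge\operatorname{ess\,sup}_xD_f(Q_{Y\mid X=x}\|P_{Y\mid X=x})$. Even the smaller quantity $\rho_{\rm avg}(Q)=\mathbb E\,D_f(Q_{Y\mid X}\|P_{Y\mid X})$ has no useful upper confidence bound.

**Theorem 4 (The radius cannot be certified).** *Suppose $Q_X$ has no atoms and $0<\bar\rho\le\{f(1/2)+f(3/2)\}/2$. Let $\hat\rho\ge0$ be computed from $m$ target labels, with $\mathbb P_Q(\hat\rho\ge\rho_{\rm avg}(Q))\ge1-\alpha'$ for all $Q\in\mathcal P(\bar\rho)$. Then*
$$\mathbb P_{P_0}(\hat\rho\ge\bar\rho)\ge1-\alpha'.$$
*Under Assumptions 1 and 2, population WRCP with radius $\hat\rho$ therefore has excess length at least $(1-\alpha')(1-o(1))\lambda\bar\delta\sqrt{\alpha(1-\alpha)}$ at $P_0$, as $\bar\rho\to0$ and uniformly in $m$.*

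The proof is in Appendix B.4. By comparison, Theorem 2 with $\rho=0$ gives a valid procedure whose excess length at $P_0$ is $O(1/m)$.

## 4 Application: location models

Let $Q_X$ be atomless, and let $Y=\mu(X)+e$ under $P_0$, with $e$ independent of $X$. Suppose $e$ has a symmetric density $\varphi$ with bounded support, on which it decreases strictly in $|e|$. Let $q$ be the $1-\alpha$ quantile of $|e|$, and suppose $\varphi$ is continuously differentiable near $q$ with $\varphi'(q)<0$. Then Assumption 1 holds with
$$\lambda=1/\varphi(q),\qquad\gamma\equiv2\varphi(q)^3/|\varphi'(q)|,\qquad\sigma^2\equiv\alpha(1-\alpha).$$

For small $\bar\rho$, rule (1) with $a\equiv0$ is population WRCP. With $a\equiv1$, it is smoothed conformal prediction on the target labels. Suppose $m\to\infty$ and $m\bar\gamma\lambda\Delta/\sigma\to k\in(0,\infty)$. Theorem 2 and its proof give the following limiting worst-case excess lengths, in units of $\sigma^2/(\bar\gamma m)$.

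| WRCP | Target labels only | Minimax (QCP) |
|---|---|---|
| $k$ | $1/2$ | $k-k^2/2$ if $k\le1$, and $1/2$ if $k\ge1$ |

At $k=1/2$, QCP has a quarter less excess length than either existing method. For $k\ge1$, the assumed radius has no first-order value for calibration.

## 5 Discussion

For small shifts and a known source, we have determined how far target labels can improve WRCP. Under smooth divergences they should be used for calibration directly, since they cannot certify a smaller radius. Under TV with a correct radius, WRCP is already optimal to first order.

Three questions remain open. In the window $m\asymp\rho^{-2/3}$, we have the order of the minimax excess length but not its constant. Our upper bounds on length use $P_0$, and the effect of estimating it is not analyzed here. Finally, the floor $B$ uses the fact that the model imposes no regularity in $x$ on the shift, and smoothness assumptions could lower it.

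## Appendix A. Auxiliary lemmas

By dominated convergence, the marginal density $\mathbb E\gamma_X(t)$ of $T$ is continuous at $0$. We shrink $t_0$ so that this density is at least $\bar\gamma/2$ on $[-t_0,t_0]$.

**Lemma 1 (Length identities).** *Under Assumption 1, for any $Q\in\mathcal P(\infty)$ and $0\le\phi\le1$,*
$$\mathbb E_0[S\phi]=\lambda\mathbb E_Q\phi+\mathbb E_0[(T-\lambda h)\phi],\tag{2}$$
$$V(Q)\ge\lambda(1-\alpha)+\mathbb E_0\min\{0,T-\lambda h\},\tag{3}$$
$$\mathbb E_0[S\phi]-V(Q)\le\lambda(\mathbb E_Q\phi-1+\alpha)+\mathbb E_0\max_{j\in\{0,1\}}(T-\lambda h)(\phi-j).\tag{4}$$
*Also $V_0=\lambda(1-\alpha)+\mathbb E_0[TI]$. If $\|h\|_\infty\le d$ and $d\to0$, then*
$$V(Q)=V_0-\lambda\mathbb E_0[hI]+O(d^2).\tag{5}$$

*Proof.* Since $S=\lambda(1+h)+T-\lambda h$, we have (2). Minimizing its last integrand gives (3), with equality for $Q=P_0$ at $\phi=I$. Subtracting (3) from (2) gives (4).

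For the lower bound in (5), use (3) and
$$\min\{0,T-\lambda h\}\ge(T-\lambda h)I-\lambda d\,\mathbf 1\{|T|\le\lambda d\}.$$
For the upper bound, choose $t=O(d)$ with $Q(T\le t)=1-\alpha$ and apply (2) to $I_t$. The indicators $I_t$ and $I$ differ on a set of probability $O(d)$, on which $|T-\lambda h|=O(d)$. ∎

Under Assumption 2, put $F(u)=2\{f(1+u)-f'(1)u\}/f''(1)$. A function $h\ge-1$ defines a member of $\mathcal P(\rho)$ exactly when $\mathbb E_0[h\mid X]=0$ and $\mathbb E_0[F(h)\mid X]\le\delta^2$. For every $\eta>0$ there is $u_\eta\in(0,1)$ with
$$u^2/(1+\eta)\le F(u)\le(1+\eta)u^2\qquad\text{for }|u|\le u_\eta.\tag{6}$$
Let $c_\eta=u_\eta/(1+\eta)$, and define
$$H_\kappa(T,\phi)=\max_{j\in\{0,1\}}\{T(\phi-j)+\kappa(\phi-j)^2\}.$$
This function is $(|T|+2\kappa)$-Lipschitz in $\phi\in[0,1]$.

**Lemma 2 (Smooth balls).** *Let Assumptions 1 and 2 hold and $Q\in\mathcal P(\rho)$.*

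*(a) $\mathrm{TV}(Q^m,P_0^m)\le C\sqrt m\,\delta$.*

*(b) If $|\psi|\le1$, then $|\mathbb E_0[h\psi\mid X]|\le(1+\eta)\delta\,\mathbb E_0[\psi^2\mid X]^{1/2}+\delta^2/c_\eta$.*

*(c) If $0<\kappa(x)\le\lambda c_\eta/4$ and $0\le\phi\le1$, then*
$$\mathbb E_0[S\phi]-V(Q)\le\lambda(\mathbb E_Q\phi-1+\alpha)+(1+\eta)\,\mathbb E\frac{\lambda^2\delta^2}{4\kappa(X)}+\mathbb E_0H_{\kappa(X)}(T,\phi).$$

*Proof.* Convexity and (6) give $F(u)\ge c_\eta|u|$ for $|u|\ge u_\eta$. Hence $F(u)\ge c\min\{u^2,|u|\}\ge c(\sqrt{1+u}-1)^2$. Part (a) follows by tensorizing the Hellinger distance.

The same lower bounds on $F$ give
$$uv\le F(u)+(1+\eta)v^2/4\qquad\text{for }u\ge-1,\ |v|\le c_\eta.\tag{7}$$

For (b), we may assume $\delta>0$. Apply (7) with $u=h$ and $v=\pm\theta\psi$, where $\theta=\min\{c_\eta,\,2\delta/\mathbb E_0[\psi^2\mid X]^{1/2}\}$. Take conditional expectations and divide by $\theta$.

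For (c), take $v=4\kappa(j-\phi)/((1+\eta)\lambda)$ in (7). This gives
$$\lambda h(j-\phi)\le\frac{(1+\eta)\lambda^2}{4\kappa}F(h)+\kappa(\phi-j)^2,$$
which we substitute in (4). ∎

**Lemma 3 (Inclusion probabilities).** *Run QCP with $m\ge1$, a quota $\ell$, and a score $W$ whose $P_0$-density lies in $[\bar\gamma/2,\Gamma]$ on $[-t_1,t_1]$. Suppose*
$$d:=|P_0(W\le0)-\mathbb E_Q\ell|+\mathrm{TV}(Q,P_0)+1/m\le\bar\gamma t_1/4.$$
*Define*
$$p_m(w)=\begin{cases}\mathbb P_Q\big(\sum_{i\le m}(\ell(Z_i)-\mathbf 1\{W_i<w\})>-1\big),&w>0,\\ \mathbb P_Q\big(\sum_{i\le m}(\ell(Z_i)-\mathbf 1\{W_i\le w\})<1\big),&w\le0.\end{cases}$$
*If $W(z)=w$, then*
$$|\phi_Q(z)-\mathbf 1\{w\le0\}|\le p_m(w)\le\exp\Big\{-\frac m2\Big(\frac{\bar\gamma}2\min\{|w|,t_1\}-d\Big)_+^2\Big\}.\tag{8}$$
*Consequently, for $j=0,1$,*
$$\mathbb E_0\big[|W|^j\,|\phi_Q-\mathbf 1\{W\le0\}|\big]\le C(d+m^{-1/2})^{j+1},\tag{9}$$
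*where $C$ depends only on $\bar\gamma,\Gamma,t_1$ and an upper bound on $\mathbb E_0|W|$.*

*Proof.* Inclusion of $z$ implies the first event in the definition of $p_m$, and exclusion implies the second. The summands lie in $[-1,1]$.

For $w>0$, their mean is at most $-\frac{\bar\gamma}2\min\{w,t_1\}+d-1/m$. For $w\le0$, it is at least $\frac{\bar\gamma}2\min\{|w|,t_1\}-d+1/m$. Hoeffding's inequality gives (8).

For (9), bound $p_m$ by $1$ on $|w|\le4d/\bar\gamma$ and by $\exp(-m\bar\gamma^2\min\{|w|,t_1\}^2/32)$ elsewhere, and integrate. ∎

The last lemma uses the fact that the ball constrains each $x$ separately.

**Lemma 4 (Pasting).** *Let $Q_X$ be atomless. Let $Q^1,\dots,Q^K\in\mathcal P(\rho)$ have bounded densities with respect to $P_0$, and put $\bar Q=K^{-1}\sum_kQ^k$.*

*(a) There are $Q_{(n)}\in\mathcal P(\rho)$, $n\ge1$, whose conditional law at each $x$ is that of one of the $Q^k$, such that for every $m$ and every bounded measurable $\psi$,*
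$$\mathbb E_{Q_{(n)}}\psi(Z_1,\dots,Z_m)\to\mathbb E_{\bar Q}\psi(Z_1,\dots,Z_m).$$

*(b) Suppose $\mathbb E_0S<\infty$, $0\le\phi^k\le1$, and $K^{-1}\sum_k\mathbb E_{Q^k}\phi^k\ge1-\alpha$. Then for all $m$ and all $\bar\rho\ge\rho$,*
$$\mathcal R_m(\rho,\bar\rho)\ge V(\bar Q)-K^{-1}\sum_k\mathbb E_0[S\phi^k].$$

*Proof.* (a) Since $Q_X$ is atomless, there are measurable functions $\omega_1(X),\omega_2(X),\dots$ that are i.i.d. uniform on $\{1,\dots,K\}$. Let $Q_{(n)}$ use the conditional law of $Q^{\omega_n(x)}$ at $x$. Bessel's inequality and truncation give
$$\mathbb E[v(X)\mathbf 1\{\omega_n(X)=k\}]\to K^{-1}\mathbb Ev(X)\qquad\text{for all }v\in L_1(Q_X).\tag{10}$$
This proves the claim when $\psi$ is a product of bounded functions of one unit each. Such products span a dense subspace of $L_1(P_0^m)$, and the likelihood ratios are bounded uniformly in $n$. The claim follows.

(b) By convexity, $\bar Q\in\mathcal P(\rho)$. So every $\bar\rho$-valid procedure has $\mathrm{Len}(\bar Q)\ge V(\bar Q)$. Its expected length given the labels is bounded by $\mathbb E_0S$, and hence $\mathrm{Len}(Q_{(n)})\to\mathrm{Len}(\bar Q)$ by (a).

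For $\eta\in(0,1)$, (10) shows that $(1-\eta)\phi^{\omega_n(x)}(z)+\eta$ has $Q_{(n)}$-mean at least $1-\alpha$ for large $n$. Applying (10) again,
$$\limsup_nV(Q_{(n)})\le K^{-1}\sum_k\mathbb E_0[S\phi^k]+\eta\,\mathbb E_0S.$$
Let $\eta\to0$. ∎

## Appendix B. Technical proofs

### B.1 Proof of Theorem 1

Condition on $s$, $\ell$ and the multiset $\{Z_1,\dots,Z_{m+1}\}$. The total quota $\sum_{i\le m+1}\ell(Z_i)$ is then a fixed number in $[0,m+1]$. By exchangeability, $N^<(Z_{m+1})+U(1+N^=(Z_{m+1}))$ is uniform on $(0,m+1)$. The conditional coverage is therefore $(m+1)^{-1}\sum_{i\le m+1}\ell(Z_i)$. Take expectations. ∎

### B.2 Proof of Theorem 2

Let $\varepsilon=\min\{\bar\delta,1/m\}\to0$. The maximizer in the definition of $A$ is
$$u^*(x)=\min\{\Delta,\sigma(x)/(m\bar\gamma\lambda)\},$$
with $u^*=\Delta$ if $m=0$. It satisfies $c\,\sigma\varepsilon\le u^*\le C\varepsilon$, and the maximum lies between $\lambda\sigma u^*/2$ and $\lambda\sigma u^*$. Thus $A\asymp\varepsilon$, while $B\asymp\rho^{2/3}$.

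Since $\rho^{2/3}/\sqrt{\bar\rho}\to0$, the ratio $B/A$ tends to $0$ or $\infty$ exactly when $m\rho^{2/3}$ does. We prove two lower bounds and two upper bounds.

**Step 1: $\mathcal R_m\ge(1-o(1))A$.**

Fix $\eta\in(0,1)$. Put $u=(1-\eta)u^*\mathbf 1\{\sigma\ge\eta\}$ and $\theta=u/\sigma$, with $\theta=0$ where $u=0$. Let $\nu=\delta/\Delta$, which is zero if $\bar\rho=\infty$. Define $Q_1,Q_2$ by
$$h_1=\nu\,\theta(X)(I-\pi(X)),\qquad h_2=-(1-\nu)\,\theta(X)(I-\pi(X)).$$
Both functions are conditionally centered and uniformly $O(\varepsilon)$. Their conditional second moments are at most $(1-\eta)^2\delta^2$ and $(1-\eta)^2\bar\delta^2$. By (6), eventually $Q_1\in\mathcal P(\rho)$ and $Q_2\in\mathcal P(\bar\rho)$. We show that coverage under $Q_2$ forces excess length under $Q_1$.

*The likelihood ratio.* Let $L=dQ_2^m/dQ_1^m$. Let $\mathbb E_1$ average over labels drawn from $Q_1$ and over the procedure's randomness. Since $m\varepsilon^2\le\varepsilon\to0$,
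$$\mathbb E_1(L-1)^2=\Big(1+\mathbb E_0\frac{(h_1-h_2)^2}{1+h_1}\Big)^m-1=(1+o(1))\,m\,\mathbb Eu^2=O(\varepsilon).$$
Also, $\log L$ is a sum of $m\le1/\varepsilon$ independent terms of size $O(\varepsilon)$ and mean $O(\varepsilon^2)$. So $L$ is bounded, and $\mathbb E_1(L-1)^4\le C\,\mathbb E_1(\log L)^4=O(\varepsilon^2)$.

*Change of measure.* Put $J=\lambda(L-1)+\lambda Lh_2(z)$, and let $\mathbb E_0$ integrate the test point $z$. For any $\bar\rho$-valid procedure,
$$\begin{aligned}\mathrm{Len}(Q_1)&\ge\mathrm{Len}(Q_1)-\lambda\{\mathrm{Cov}(Q_2)-1+\alpha\}\\&=\lambda(1-\alpha)+\mathbb E_1\mathbb E_0\big[(T-J)\mathbf 1\{y\in\hat C(x)\}\big]\\&\ge\lambda(1-\alpha)-\mathbb E_1\mathbb E_0(J-T)_+ .\end{aligned}$$
Write $(v-T)_+=(v-T)I+r(v,T)$. Here $r(v,T)=(v-T)_+$ if $T>0$, and $r(v,T)=(T-v)_+$ otherwise. Since $\mathbb E_1L=1$,
$$\mathrm{Len}(Q_1)\ge V_0-\lambda\mathbb E_0[h_2I]-\mathbb E_1\mathbb E_0\,r(J,T).\tag{11}$$

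*The remainder.* The function $\Psi(v)=\mathbb E_0r(v,T)$ is at most $|v|$, and equals $(\bar\gamma/2+o(1))v^2$ as $v\to0$. Hence $\Psi(v)\le(1+\eta)\bar\gamma v^2/2+C_\eta v^4$ for all $v$.

With $v=\lambda(L-1)$, we have $|J-v|\le d$ for a deterministic $d=O(\varepsilon)$. The function $r(\cdot,T)$ is nondecreasing for $T>0$ and nonincreasing for $T\le0$. Therefore
$$\mathbb E_0r(J,T)\le\Psi\big((v+d)_+\big)+\Psi\big(-(d-v)_+\big).$$
One of these arguments has modulus at most $d$, and the other has modulus at most $|v|+d$. The moment bounds on $L$ now give
$$\mathbb E_1\mathbb E_0r(J,T)\le\tfrac12(1+\eta)m\bar\gamma\lambda^2\,\mathbb Eu^2+o(\varepsilon).$$

Combine this with (11), with (5) for $Q_1$, and with $\mathbb E_0[(h_1-h_2)I]=\mathbb E[\sigma u]$. We obtain
$$\mathrm{Len}(Q_1)-V(Q_1)\ge\mathbb E\big[\lambda\sigma u-\tfrac12(1+\eta)m\bar\gamma\lambda^2u^2\big]-o(\varepsilon)\ge(1-\eta)A-C\eta\varepsilon-o(\varepsilon).$$
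The term $C\eta\varepsilon$ bounds the contribution of $\{\sigma<\eta\}$ to $A$, and this $C$ does not depend on $\eta$. Let $\eta\to0$.

**Step 2: $\mathcal R_m\ge(1-o(1))B$, uniformly in $m$ and $\bar\rho$.**

Assume $\rho>0$ and fix a small $\eta>0$. Put
$$b(x)=(1-\eta)\Big(\frac{3\lambda^2}{8\gamma(x)}\Big)^{1/3}\mathbf 1\{\gamma(x)\ge\eta\},\qquad\kappa=\delta^{2/3}b,\qquad\Lambda=\mathbf 1\{|T|<\kappa(X)\}.$$
Define $Q^\pm$ by
$$\lambda h^\pm=(T\pm\kappa)\Lambda-c^\pm(X),\qquad c^\pm=\mathbb E_0[(T\pm\kappa)\Lambda\mid X].$$
Then $|c^\pm|\le2\Gamma\kappa^2$, $\|h^\pm\|_\infty\to0$, and $\mathbb E_0|h^\pm|=O(\delta^{4/3})$.

*Membership in the ball.* For each $x$,
$$\delta^{-2}\,\mathbb E_0[(h^\pm)^2\mid X=x]\le\frac1{\lambda^2\delta^2}\int_{-\kappa}^{\kappa}(t\pm\kappa)^2\gamma_x(t)\,dt\to\frac{8\gamma(x)b(x)^3}{3\lambda^2}\le(1-\eta)^3.$$
By (6), both divergence constraints eventually hold at each $x$. Reset $\kappa(x)$ to zero wherever one of them fails. Then $Q^\pm\in\mathcal P(\rho)$, and $\kappa/\delta^{2/3}\to b$ pointwise and boundedly. Dominated convergence gives
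$$\mathbb E_0\Lambda\asymp\delta^{2/3},\qquad\mathbb E_0[(\tfrac12-I)\Lambda]=o(\delta^{2/3}),\qquad\mathbb E_0[\kappa\Lambda]=(2\,\mathbb E[\gamma b^2]+o(1))\,\delta^{4/3}.$$

*The competing sets.* Set $\phi^\pm=I$ where $\Lambda=0$. Where $\Lambda=1$, set $\phi^+=1-s^+$ and $\phi^-=s^-$, for constants $s^\pm\ge0$. With $s^\pm=0$, the average coverage $\frac12\sum_\pm\mathbb E_{Q^\pm}\phi^\pm$ is $1-\alpha+o(\delta^{2/3})$. We can therefore choose $s^\pm=o(1)$ so that it is exactly $1-\alpha$.

Let bars denote averages over the two signs. By (2),
$$\tfrac12\sum_\pm\mathbb E_0[S\phi^\pm]=\lambda(1-\alpha)+\mathbb E_0[(T-\lambda\bar h)\bar\phi]-\tfrac\lambda4\,\mathbb E_0[(h^+-h^-)(\phi^+-\phi^-)].$$
Here $T-\lambda\bar h=T(1-\Lambda)+\bar c$, and eventually $|\bar c|\le\kappa$. So $(T-\lambda\bar h)\bar\phi$ equals $\min\{0,T-\lambda\bar h\}$ where $\Lambda=0$, and exceeds it by at most $|\bar c|$ where $\Lambda=1$. By (3), the first two terms on the right sum to at most $V(\bar Q)+O(\delta^2)$.

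Lemma 4(b) now yields
$$\mathcal R_m\ge\tfrac14(1-s^+-s^-)\,\mathbb E_0[(2\kappa-c^++c^-)\Lambda]-O(\delta^2)=(\mathbb E[\gamma b^2]+o(1))\,\delta^{4/3}.$$
As $\eta\to0$, $\mathbb E[\gamma b^2]\to\frac14(3\lambda^2)^{2/3}\,\mathbb E\gamma^{1/3}$, as required.

**Step 3: if $m\rho\to0$, then $\mathcal R_m\le(1+o(1))A+C(B+\sqrt{AB})$.**

Passing to subsequences, assume $m\Delta\to\zeta\in[0,\infty]$. Use rule (1) with $a\equiv0$ if $\zeta=0$, with $a\equiv1$ if $\zeta=\infty$, and with $a=\min\{1,m\bar\gamma\lambda\Delta/\sigma\}$ otherwise. Put
$$A_1=\lambda\Delta\,\mathbb E[(1-a)\sigma],\qquad A_2=\mathbb E[a^2\sigma^2]/(2\bar\gamma m),$$
where $A_1=0$ if $a\equiv1$ and $A_2=0$ if $a\equiv0$. For $0<\zeta<\infty$, substituting $u^*$ shows that $A=A_1+A_2$. In the other two cases, dominated convergence gives $A=(1+o(1))(A_1+A_2)$.

*Overcoverage.* If $\zeta=\infty$, then $t=0$ and the coverage is exactly $1-\alpha$.

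If $\zeta<\infty$, then $\Delta=O(A)\to0$. For any $t'$,
$$\mathbb E_Q\ell_{t'}=P_0(T\le t')+\mathbb E_0[(1-a)h(I_{t'}-\pi_{t'})].$$
For $|t'|\le t_0$, the conditional standard deviation of $I_{t'}$ is within $\sqrt{\Gamma|t'|}$ of $\sigma$. So if $t'\to0$, Lemma 2(b) bounds the modulus of the last term by $\bar\delta\{\mathbb E[(1-a)\sigma]+o(1)\}$ on $\mathcal P(\bar\rho)$. The same bound holds on $\mathcal P(\rho)$ with $\delta$ in place of $\bar\delta$.

For each fixed $\eta>0$, the value $t'=O(\bar\delta)$ with $P_0(T\le t')=1-\alpha+\bar\delta\{\mathbb E[(1-a)\sigma]+\eta\}$ is thus eventually feasible in (1). Hence $t\le t'=O(\bar\delta)$. In all three cases,
$$0\le\lambda\{\mathrm{Cov}(Q)-1+\alpha\}\le A_1+o(A)\quad\text{uniformly on }\mathcal P(\rho).\tag{12}$$

*Fluctuation.* We claim that
$$D:=\sup_{Q\in\mathcal P(\rho)}\mathbb E_0\big[|T|\,|\phi_Q-I|\big]\le A_2+o(A).\tag{13}$$
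If $\zeta=0$, then $\phi_Q=I_t$ and $D=O(\bar\delta^2)=o(A)$.

If $\zeta>0$, then $m\to\infty$, $A\asymp1/m$, and $\mathbb E[a^2\sigma^2]\to\tau^2$ for some $\tau>0$. Take any sequence $Q\in\mathcal P(\rho)$ and apply Lemma 3 with $W=T$. By (12) and Lemma 2(a), $d=O(1/m+\delta)=o(m^{-1/2})$.

Fix $w\ne0$. The bounded summands that define $p_m(w/\sqrt m)$ have mean $-(\bar\gamma w+o(1))/\sqrt m$. Outside an event of vanishing probability they equal $a(\pi_t-I_t)$, so their variance tends to $\tau^2$. The Lindeberg central limit theorem gives $p_m(w/\sqrt m)\to\Phi(-\bar\gamma|w|/\tau)$, where $\Phi$ is the standard normal distribution function.

By (8), $p_m(w/\sqrt m)$ is eventually at most $\exp\{-\frac12(\bar\gamma|w|/2-1)_+^2\}$ for all $|w|\le t_0\sqrt m$. The region $|T|>t_0$ contributes at most $e^{-cm}\,\mathbb E_0|T|$. By dominated convergence,
$$\limsup mD\le\bar\gamma\int_{\mathbb R}|w|\,\Phi(-\bar\gamma|w|/\tau)\,dw=\frac{\tau^2}{2\bar\gamma}.$$
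This proves (13).

*Excess length.* If $\rho=0$, then (4), (12) and (13) finish the step. Otherwise apply Lemma 2(c) with $\eta=1$ and $\kappa\equiv\delta^{2/3}$. Since $H_\kappa(T,I)=(\kappa-|T|)_+$, the Lipschitz property gives
$$\mathbb E_0H_\kappa(T,\phi_Q)\le\Gamma\kappa^2+D+2\kappa\,\mathbb E_0|\phi_Q-I|.$$
Splitting at $|T|=\sqrt A$ gives $\mathbb E_0|\phi_Q-I|\le2\Gamma\sqrt A+D/\sqrt A=O(\sqrt A)$. The excess length is therefore at most $A_1+A_2+o(A)+C(\delta^{4/3}+\delta^{2/3}\sqrt A)$.

**Step 4: if $m\rho^{2/3}\to\infty$, then $\mathcal R_m\le(1+o(1))B$.**

Fix $M>0$. Let $b=\min\{M,(3\lambda^2/(8\gamma))^{1/3}\}$ and $\kappa=\delta^{2/3}b$. Attach an independent $\xi\sim\mathrm{Unif}[-1,1]$ to every unit, including the test unit. Run QCP with $\ell\equiv1-\alpha$ and score $W=T+\kappa(X)\xi$. By Theorem 1, its coverage is exactly $1-\alpha$ for every $Q$.

Let
$$\phi^\kappa=\mathbb P(W\le0\mid Z)=\min\Big\{1,\Big(\frac12-\frac T{2\kappa}\Big)_+\Big\}.$$
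Direct substitution gives $H_\kappa(T,\phi^\kappa)=\kappa\phi^\kappa(1-\phi^\kappa)$. Also, $\phi^\kappa-I$ is odd in $T\ne0$ and vanishes for $|T|\ge\kappa$. By dominated convergence,
$$\mathbb E_0H_\kappa(T,\phi^\kappa)=\big(\tfrac13\mathbb E[\gamma b^2]+o(1)\big)\delta^{4/3},\qquad P_0(W\le0)=1-\alpha+o(\delta^{2/3}).$$

Near zero, $W$ has density $\mathbb E\gamma_X(w-\kappa(X)\xi)\le\Gamma$, which tends to $\bar\gamma$ as $(w,\delta)\to0$. So Lemma 3 applies to the augmented units $(Z,\xi)$ with a fixed $t_1$. Uniformly on $\mathcal P(\rho)$, we have $d+m^{-1/2}=o(\delta^{2/3})$. Using $|T|+2\kappa\le|W|+3\kappa$, averaging over $\xi$, and applying (9),
$$\mathbb E_0\big[(|T|+2\kappa)\,|\phi_Q-\phi^\kappa|\big]=o(\delta^{4/3}).$$

Lemma 2(c) and the Lipschitz property of $H_\kappa$ now give, after letting $\eta\to0$,
$$\limsup\,\delta^{-4/3}\mathcal R_m\le\mathbb E\Big[\frac{\lambda^2}{4b}+\frac{\gamma b^2}3\Big].$$
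As $M\to\infty$, the integrand decreases to $\frac14(3\lambda^2)^{2/3}\gamma^{1/3}$. This proves the step.

**Conclusion.** Steps 1 and 2 give $\mathcal R_m\ge(1-o(1))\max\{A,B\}$. Every subsequence has a further subsequence on which $m\rho^{2/3}$ is either bounded or tends to infinity. Step 3 applies in the first case, because then $m\rho\to0$, and Step 4 applies in the second. This proves the stated order and both exact constants. ∎

### B.3 Proof of Theorem 3

**Upper bounds.** Here $g_{f,\bar\rho}(\beta)=(\beta-\bar\rho)_+$. For small $\bar\rho$, population WRCP is $I_t$ with $P_0(T\le t)=1-\alpha+\bar\rho$, and it is $\bar\rho$-valid. By (2) with $h=0$, its length is $V_0+\lambda\bar\rho+O(\bar\rho^2)$.

If $Q\in\mathcal P(\rho)$ and $\mathbb E_Q\phi\ge1-\alpha$, then $\mathbb E_0\phi\ge1-\alpha-\rho$. The same identity then gives $V(Q)\ge V_0-\lambda\rho$. So the excess length of WRCP is at most $\lambda(\rho+\bar\rho)+O(\bar\rho^2)$.

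For large $m$ and small $\rho$, consider also QCP with score $T$ and $\ell\equiv1-\alpha$. By (4) and (9), its excess length is at most
$$\mathbb E_0[|T|\,|\phi_Q-I|]+\lambda\,\mathbb E_0|h|=O(1/m+\rho).$$
The better of the two rules gives the stated upper bounds.

**The lower bound $2\lambda\rho$.** Fix $\eta\in(0,t_0)$. Let $\mathcal X_\eta$ be the set of $x$ at which both $\{-\eta\le T\le0\}$ and $\{T>0\}$ have conditional probability at least $\eta^2$. Since $\gamma(X)>0$ almost surely, $q_\eta=Q_X(\mathcal X_\eta)\to1$ as $\eta\to0$.

Let $0<\rho<\eta^2$, let $K_1=\lfloor\eta^2/\rho\rfloor$, and let $K_2\ge1$. For each $x\in\mathcal X_\eta$:

- choose disjoint subsets $O_1,\dots,O_{K_1}$ of $\{-\eta\le T\le0\}$, each with conditional probability $\rho$;
- partition $\{T>0\}$ into sets $G_1,\dots,G_{K_2}$ of equal conditional probability.

Conditional quantiles of $Y$ make these choices measurable. For $x\notin\mathcal X_\eta$, all the sets are empty and we make no perturbation. Define
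$$h^{ij}=-\mathbf 1_{O_i}+\frac{\rho\,\mathbf 1_{G_j}}{P_0(G_j\mid X)},\qquad\phi^{ij}=I-\mathbf 1_{O_i}+\mathbf 1_{G_j}.$$
Each $Q^{ij}$ moves conditional mass $\rho$ from $O_i$ to $G_j$. It lies in $\mathcal P(\rho)$, has a bounded density, and satisfies $\mathbb E_{Q^{ij}}\phi^{ij}\ge1-\alpha$. The average of $\mathbb E_0[S\phi^{ij}]$ over $(i,j)$ is at most
$$V_0-(\lambda-\eta)\rho q_\eta+\mathbb E_0S/K_2.$$

The average perturbation satisfies $\|\bar h\|_\infty\le2\rho/\eta^2$ and $\mathbb E_0[\bar hI]=-\rho q_\eta$. By (5), $V(\bar Q)=V_0+\lambda\rho q_\eta+O(\rho^2/\eta^4)$. Apply Lemma 4(b) and let $K_2\to\infty$. For all $m$ and all $\bar\rho\ge\rho$,
$$\mathcal R_m(\rho,\bar\rho)\ge(2\lambda-\eta)\,q_\eta\,\rho-O(\rho^2/\eta^4).$$
Letting $\rho\to0$ and then $\eta\to0$ gives the constant $2\lambda$.

**The lower bound $\min\{\bar\rho,1/m\}$.** By Cauchy–Schwarz, the $\chi^2$ ball of radius $4\bar\rho^2$ lies inside the TV ball of radius $\bar\rho$. Apply Step 1 of Appendix B.2 to $\chi^2$ with radii $(0,4\bar\rho^2)$. ∎

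### B.4 Proof of Theorem 4

Choose $\theta\in(0,1/2]$ with $\{f(1-\theta)+f(1+\theta)\}/2=\bar\rho$. Let $h^\pm=\pm\theta\,\mathrm{sign}(y-\mathrm{med}(x))$, where $\mathrm{med}(x)$ is the lower median of $P_{Y\mid X=x}$. Then $Q^\pm$ have conditional divergence exactly $\bar\rho$ at every $x$, and their average is $P_0$.

The pasted laws of Lemma 4(a) thus have $\rho_{\rm avg}(Q_{(n)})=\bar\rho$. Therefore
$$\mathbb P_{P_0}(\hat\rho\ge\bar\rho)=\lim_n\mathbb P_{Q_{(n)}}(\hat\rho\ge\bar\rho)\ge1-\alpha'.$$

By (2) with $h=0$, a set of $P_0$-probability at least $\beta$ has length at least $V_0+\lambda(\beta-1+\alpha)$. The level $g^{-1}_{f,\rho}(1-\alpha)$ is at least $1-\alpha$ and is nondecreasing in $\rho$.

Finally, fix $\eta\in(0,1)$ and let $\beta=1-\alpha+(1-\eta)\bar\delta\sqrt{\alpha(1-\alpha)}$. For small $\bar\rho$, (6) gives $D_f(\mathrm{Bern}(1-\alpha)\|\mathrm{Bern}(\beta))\le\bar\rho$, so $g^{-1}_{f,\bar\rho}(1-\alpha)\ge\beta$. The expected excess length at $P_0$ is therefore at least $(1-\alpha')(1-\eta)\lambda\bar\delta\sqrt{\alpha(1-\alpha)}$. ∎
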